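\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\fila}{\texttt{FILA}}
\newcommand{\lfl}{\texttt{LFL}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\expect}{\mathbb{E}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{On Portfolios of Precomputed Sequences for Linear Storage Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tape drive can avoid solving a sequencing problem for each batch of read requests by fixing an order of all files in advance and skipping those that are not requested. One such order is known to be within a factor of 3 of the minimum total response time on every batch. We ask how many orders must be prepared so that every batch is served by one of them within a smaller factor. We answer this question for single-track tapes with $n$ files and unweighted requests, in the worst case over file sizes. For every fixed factor strictly between 1 and 3, the number is $n^{\Theta(1)}$. In particular, $n^{o(1)}$ orders are asymptotically no better than one. For the factor $1+\epsilon$, with $n$ large and $n^{-1/5}\le\epsilon\le 1/2$, the number is $n^{\Theta(\epsilon^{-1}\log(1/\epsilon))}$. Exact optimality takes $2^{\Theta(n)}$ orders. The near-optimal orders are described by a short list of sweeps and one file-size threshold per tape region.
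\end{abstract}

\section{Introduction}
\label{sec:intro}

Magnetic tapes hold much of the archival data of large data centers. Their files lie on a line and can be read in one direction only, so the waiting time of a batch of requests depends heavily on the reading order. An order that minimizes the total response time can be found in time $\bigo(n^4)$ for a tape with $n$ files \citep{CCV21,HSS22}, which is too slow for the processors in tape drives.

For this reason, \citet{CCV21} study orders that are chosen once and then reused. The drive stores a permutation of the whole tape and, when a batch arrives, skips the files that were not requested. Their First-File-Last policy (\fila{}), which reads the files closest to the head first, has this form. It is a 3-approximation on every batch, and it is optimal on every batch if all files have the same size. They also precompute a permutation from access frequencies and evaluate it numerically with skipping.

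When sizes differ, one permutation may not suit all batches. Consider three files of sizes 2, 2, and 1, numbered from the initial position of the head. Table~\ref{tab:example} shows that file 3 must precede file 1 if the whole tape is requested, and must follow it if file 2 is left out. In the first case the head reads file 2 on its way back from file 3. In the second case that stretch of the return trip is wasted.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\toprule
Batch & File 1 before file 3 & File 3 before file 1\\
\midrule
$\{1,2,3\}$ & 21 & \textbf{19}\\
$\{1,3\}$ & \textbf{11} & 13\\
\bottomrule
\end{tabular}
\caption{Smallest total response time on the tape with sizes $(2,2,1)$, given the order of files 1 and 3.}
\label{tab:example}
\end{table}

An obvious remedy is to prepare several permutations, which we call a \emph{portfolio}, and to use the best one for each batch. This leads to the question of the present work: \emph{how many precomputed sequences does a tape need?} Let $K(n,\alpha)$ be the smallest number such that every tape with $n$ files has a portfolio of at most that size that serves each batch within a factor $\alpha$ of its optimum. Earlier results give $K(n,3)=1$. For $\alpha<3$, we are not aware of any earlier bound other than the trivial $2^n$, which allots one sequence to each batch.

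\smallskip
\textit{Summary of contributions.} We determine the order of $\log K(n,\alpha)$ for every fixed $\alpha$, as well as its dependence on $\alpha$ close to 1. The model is that of \citet{CCV21}: one track, constant speed, and at most one request per file. Table~\ref{tab:results} lists the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Ratio $\alpha$ & $K(n,\alpha)$ & Source\\
\midrule
$\alpha\ge3$ & $1$ & \citet{CV18,CCV21}\\
fixed $1<\alpha<3$ & $n^{\Theta(1)}$ & Theorems~\ref{thm:upper} and~\ref{thm:three}\\
$1+\epsilon$, \ $n^{-1/5}\le\epsilon\le1/2$ & $n^{\Theta(\epsilon^{-1}\log(1/\epsilon))}$ & Theorems~\ref{thm:upper} and~\ref{thm:eps}\\
$\alpha=1$ & $2^{\Theta(n)}$ & Proposition~\ref{prop:exact}\\
\bottomrule
\end{tabular}
\caption{Worst-case portfolio sizes for large $n$. The constants depend on $\alpha$ in the second row only.}
\label{tab:results}
\end{table}

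Two conclusions follow. First, the ratio 3 is a threshold for precomputation as a whole. No portfolio of $n^{o(1)}$ sequences, even one designed for the tape at hand, guarantees a smaller constant. Nor does a single sequence achieve a smaller constant in expectation when the distribution of batches is known, if requests may be correlated. Second, polynomially many sequences serve all $2^n-1$ batches within any fixed ratio above 1. These sequences have a simple form: small files are read when the head first reaches them, and the others wait for the next sweep that covers them.

\smallskip
\textit{Paper structure.} We discuss earlier work in \S\ref{sec:related} and define portfolios in \S\ref{sec:problem}. The near-optimal portfolios are built in \S\ref{sec:upper}, and the lower bounds are proved in \S\ref{sec:lower}. We close with open questions in \S\ref{sec:conclusions}. Theorems are proved in the main text and propositions in the appendix.

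\section{Related Work}
\label{sec:related}

Response-time minimization on a linear tape was studied by \citet{CV16,CV18}, who show that the ratio of the nearest-file-first rule is exactly 3. Exact dynamic programs were found independently by \citet{HSS22} and \citet{CCV21}. The latter paper is the closest to ours. Besides the reusable orders described above, it proposes the Large-Files-Last policy (\lfl{}), which postpones a file if reading it at once would delay the pending requests by more than the file itself gains. Our size thresholds rest on the same comparison, but they must be drawn from a small set that is fixed before the batch is known.

Shortcutting a fixed route to the active clients is the idea of a priori optimization \citep{BJO90} and of universal tours \citep{PB89}. \citet{DRW98} characterize the symmetric traveling salesperson instances in which one tour is optimal for all subsets. For the a priori traveling repairperson problem with independent clients, \citet{vES18} and \citet{GNN19} give constant-factor approximations of the best single tour. Our benchmark is instead the optimum of each batch, and we allow many tours.

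Preparing several solutions and choosing among them later is studied in robust optimization \citep{BK17}. We take the term portfolio from \citet{GMS23}, who trade size against quality for families of norms. Building on \citet{CS19}, they obtain portfolios of polynomial size for symmetric monotone norms of a cost vector. That result does not apply here, since a batch singles out particular files and skipping changes the response times themselves.

We use several standard techniques. Geometric rounding is common in approximation schemes for latency \citep{AK03,Sit14}, and the counting of rounded monotone sequences is familiar from work on ordered norms \citep{CS19}. Our lower bounds combine independent copies of a hard random instance with a union bound, as in advice complexity \citep{Mik16}.

\section{Portfolios for the Linear Tape Sequencing Problem}
\label{sec:problem}

We state the model in \S\ref{sec:description} and rewrite its objective in \S\ref{sec:connection}. In \S\ref{sec:exact} we treat the ratio $\alpha=1$.

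\subsection{Problem Description}
\label{sec:description}

A tape consists of contiguous files $1,\dots,n$ with positive rational sizes $s_1,\dots,s_n$. Scaling all sizes preserves all ratios, so the sizes could equally be integers. We number the files starting from the initial position of the head, which reverses the numbering of \citet{CCV21}. The \emph{depth} of a point is its distance from that position. File $i$ occupies the depths $[x_{i-1},x_i]$, where $x_i\equiv s_1+\dots+s_i$, and it is read by moving from $x_i$ to $x_{i-1}$. The head travels at unit speed. It moves \emph{forward} when its depth decreases and \emph{rewinds} when its depth increases.

A \emph{batch} is a nonempty set $S$ of files. Given an order $\sigma$ of $S$, the head starts at depth 0 and reads the files in that order, moving directly from each one to the next. The response time $R_j(\sigma)$ is the time at which the reading of file $j$ begins. We write $R(\sigma)\equiv\sum_{j\in S}R_j(\sigma)$ and $R^*(S)\equiv\min_\sigma R(\sigma)$. A \emph{sequence} is a permutation $\pi$ of all $n$ files, and $\pi_S$ is the order that it induces on $S$.

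\begin{definition}[Portfolio]
An $\alpha$-portfolio for a tape is a set $\Pi$ of sequences such that
\[
\min_{\pi\in\Pi}R(\pi_S)\le\alpha R^*(S)\qquad\text{for every batch } S.
\]
We denote by $K(n,\alpha)$ the maximum, over all tapes with $n$ files, of the size of a smallest $\alpha$-portfolio.
\end{definition}

The function $K$ is nonincreasing in $\alpha$. It is nondecreasing in $n$, because files appended to the deep end of a tape need not be requested.

\subsection{Connection to Single-Machine Scheduling}
\label{sec:connection}

Let $F_j(\sigma)$ be the distance that the head has moved forward before it begins to read $j$. Let $I_j(\sigma)$ be the \emph{idle} part of that distance, during which nothing is read. We set $F(\sigma)\equiv\sum_{j\in S}F_j(\sigma)$ and $X(S)\equiv\sum_{j\in S}x_j$. In our numbering, \fila{} is the sequence $(1,2,\dots,n)$.

\begin{proposition}[\textsc{Forward Distance}]
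\label{prop:basic}
The following hold for every order $\sigma$ of a batch $S$, even if some sizes are zero.
\begin{itemize}
\item[(a)] $R_j(\sigma)=x_j+2F_j(\sigma)$ for all $j\in S$, and hence $R(\sigma)=X(S)+2F(\sigma)$.
\item[(b)] Any head trajectory that starts at depth 0 and reads $S$ in the order $\sigma$ moves forward by at least $F_j(\sigma)$ before it begins to read $j$.
\item[(c)] $F(\sigma)=\sum_{(i,j):\ i\text{ precedes }j\text{ in }\sigma}s_i+\sum_{j\in S}I_j(\sigma)$.
\item[(d)] $X(S)\le R^*(S)\le R(\fila_S)\le3X(S)$.
\end{itemize}
\end{proposition}

Part (d) is the known guarantee for \fila{}. In part (c), each pair of requests contributes the size of the file that is read first, as in the single-machine problem of \citet{Smi56}. The geometry of the tape enters only through the idle terms.

\subsection{Exact Portfolios}
\label{sec:exact}

Placing scaled copies of the tape of Table~\ref{tab:example} side by side shows that exact optimality is expensive.

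\begin{proposition}[\textsc{Exact Portfolios}]
\label{prop:exact}
For every $n$, we have $2^{\lfloor n/3\rfloor}\le K(n,1)\le2^n$.
\end{proposition}

\section{Near-Optimal Portfolios of Polynomial Size}
\label{sec:upper}

This section shows that every batch is served well by a sequence with a short description. In \S\ref{sec:runs} we bound the number of long forward movements of an optimal order. In \S\ref{sec:itineraries} we align these movements with a grid. In \S\ref{sec:thresholds} we decide, from the size and grid cell of a file alone, whether it should wait for one of them.

Throughout the section, $n\ge2$, $0<\delta\le1/2$, $S$ is a batch, and $d\equiv\max S$. We set
\[
\Lambda\equiv\log(n/\delta),\qquad \lambda\equiv\delta x_d/n,\qquad y_i\equiv x_i+\lambda\quad(0\le i\le d),\qquad Y\equiv\sum_{j\in S}y_j .
\]
Positions are given in the shifted depths $y$. The shift preserves distances and ensures $y_d/y_0=1+n/\delta$. All implied constants are absolute.

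\subsection{Runs of an Optimal Order}
\label{sec:runs}

Fix an optimal order $\sigma^*$ of $S$ and cut it into maximal contiguous decreasing pieces, called \emph{runs}. If a run starts with file $i$ and ends with file $i'$, its \emph{span} is $[a,b]\equiv[y_{i'-1},y_i]$ and its \emph{length} is $b-a$. The head moves forward from $b$ to $a$ during the run, and it only rewinds between runs. Thus, for a file $j$ of this run,
\begin{equation}
\label{eq:runs}
F_j(\sigma^*)=(\text{total length of the earlier runs})+(b-y_j).
\end{equation}
The run is \emph{long} if $b>(1+\delta)a$ and \emph{short} otherwise. A long run has length at least $\delta b/2$.

\begin{proposition}[\textsc{Few Long Runs}]
\label{prop:runs}
The deep ends $b$ of the runs of $\sigma^*$ increase strictly over time. The number of long runs is $\bigo(\Lambda/\delta)$.
\end{proposition}

The first statement is a weak form of the known laminar structure of optimal solutions \citep[Lemma~1]{HSS22}.

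\subsection{Cells and Itineraries}
\label{sec:itineraries}

We partition the files $1,\dots,d$ into \emph{cells}. If files $1,\dots,i$ have been placed and $i<d$, the next cell consists of file $i+1$ and all further files $j\le d$ with $y_j\le(1+\delta^2)y_i$. Hence each cell is a single file or occupies an interval $[a,b]$ with $b\le(1+\delta^2)a$. Two consecutive cells together occupy an interval with $b>(1+\delta^2)a$. It follows that any interval $[a,b]$ meets $\bigo(1+\delta^{-2}\log(b/a))$ cells. We number the cells $1,\dots,B$ by depth, so $B=\bigo(\Lambda/\delta^2)$. They depend on the batch only through $d$.

\begin{definition}[Itinerary]
A sweep is a pair of cells $(u,v)$ with $u\le v$. An itinerary is a list of sweeps with nondecreasing $v$ that ends with $(1,B)$. It defines the following list of steps. For $c=1,\dots,B$:
\begin{enumerate}
\item make an early step $e(c)$;
\item for each sweep $(u,v)$ with $v=c$, in list order, make one pass over each of the cells $v,v-1,\dots,u$.
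\end{enumerate}
Each pass is a step. The first pass over cell $c$ is denoted by $f(c)$; it comes after $e(c)$.
\end{definition}

An itinerary and a set $E\subseteq\{1,\dots,d\}$ of \emph{early files} define a sequence. We go through the steps in order. At $e(c)$, we list the files of cell $c$ that are in $E$, in increasing order. At $f(c)$, we list the other files of cell $c$, in decreasing order. Files $d+1,\dots,n$ come last.

We bound the cost of this sequence by a simpler function. For $A\subseteq S$, let the length of $e(c)$ be the total size of the files of $A$ in cell $c$. Let the length of a pass be the width of its cell. We write $U_z(A)$ for the total length of the steps strictly before step $z$. For $j\in S$ in cell $c$, let $z_A(j)\equiv e(c)$ if $j\in A$ and $z_A(j)\equiv f(c)$ otherwise. Define
\[
G(A)\equiv\sum_{j\in S}U_{z_A(j)}(A).
\]

\begin{proposition}[\textsc{Itinerary Cost}]
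\label{prop:cost}
The sequence $\pi$ defined by an itinerary and a set $E$ satisfies $F(\pi_S)\le G(E\cap S)+\delta^2Y$.
\end{proposition}

Fix an integer $N=\Theta(\Lambda/\delta)$ that exceeds the bound of Proposition~\ref{prop:runs}. An itinerary is \emph{admissible} if it has at most $N$ sweeps and, in each sweep $(u,v)$, either $u=1$ or the deep end of $u$ is at least $\delta/2$ times the deep end of $v$. Turning the long runs of $\sigma^*$ into sweeps, and making the files of the short runs early, gives the next result.

\begin{proposition}[\textsc{Rounding of Runs}]
\label{prop:round}
There are an admissible itinerary and a set $A_0\subseteq S$ such that $G(A_0)\le(1+6\delta)F(\sigma^*)+2\delta Y$.
\end{proposition}

\subsection{Size Thresholds}
\label{sec:thresholds}

Proposition~\ref{prop:round} does not yet give a small portfolio, since there are exponentially many candidates for $A_0$. We now replace $A_0$ by the set of files that lie below a size threshold in each cell. The thresholds are computed from two monotone sequences, and such sequences have few rounded versions.

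\begin{theorem}[\textsc{Upper Bound}]
\label{thm:upper}
For all $n\ge2$ and $0<\epsilon\le1/2$, we have $K(n,1+\epsilon)\le n^{\bigo(\epsilon^{-1}\log(1/\epsilon))}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\epsilon<1/n$, then $K(n,1+\epsilon)\le2^n\le n^{1/\epsilon}$. We therefore assume $\epsilon\ge1/n$ and take $\delta=\epsilon/30$, so that $\Lambda=\bigo(\log n)$. We construct a good sequence for each batch $S$ and then count the sequences that can arise.

\paragraph{The early files.}
Fix the itinerary of Proposition~\ref{prop:round}, and let $A$ minimize $G$ over the subsets of $S$. Let $V_z\equiv\lambda+U_z(A)$, and let $P_c$ be the number of requests $j\in S$ for which $z_A(j)$ comes strictly after $e(c)$. Whenever we consider a file $i$, we write $c$ for its cell. For $i\in S$, define
\[
D_i\equiv V_{f(c)}-V_{e(c)}-s_iP_c .
\]
Suppose that $i\in S\setminus A$ is added to $A$. Its own term in $G$ decreases by $V_{f(c)}-V_{e(c)}$, and $P_c-1$ other terms increase by $s_i$. The total change is $-D_i-s_i$, which is nonnegative by the choice of $A$. Hence
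\begin{equation}
\label{eq:late}
D_i<0\qquad\text{for all } i\in S\setminus A .
\end{equation}

Let $\hat P_c$ be $P_c$ rounded up to an integer power of $1+\delta$, with $\hat P_c=0$ if $P_c=0$. Let $\hat V_z$ be $V_z$ rounded up to $\lambda$ times such a power. We take as early files
\begin{equation}
\label{eq:rule}
E\equiv\left\{i\le d:\ (1+\delta)\bigl(s_i\hat P_c+\hat V_{e(c)}\bigr)\le\hat V_{f(c)}\right\},
\end{equation}
and let $\pi$ be the resulting sequence. Within a cell, \eqref{eq:rule} is a threshold on the file size. It applies to requested and unrequested files alike.

\paragraph{The cost.}
If $i\in E\cap S$, then $s_iP_c+V_{e(c)}\le\hat V_{f(c)}/(1+\delta)<V_{f(c)}$. So $D_i>0$, and $i\in A$ by \eqref{eq:late}. Thus $E\cap S=A\setminus T$, where $T\equiv A\setminus E$. Each $i\in T$ satisfies $V_{f(c)}\le\hat V_{f(c)}<(1+\delta)^2(s_iP_c+V_{e(c)})$, and therefore
\begin{equation}
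\label{eq:tie}
D_i\le3\delta\,(s_iP_c+V_{e(c)}).
\end{equation}

Next we remove all files of $T$ from $A$ at once. For $j\in S$, let $t_j$ be the total size of the files of $T$ whose early step comes strictly before $z_A(j)$. Then $\sum_{j\in S}t_j=\sum_{i\in T}s_iP_c$. The term in $G$ of a request $j\notin T$ decreases by exactly $t_j$. The term of a request $i\in T$ changes from $U_{e(c)}(A)$ to $U_{f(c)}(A\setminus T)\le U_{f(c)}(A)-t_i$. Summing over $S$ gives
\[
G(A\setminus T)\le G(A)+\sum_{i\in T}D_i .
\]
The sum $\sum_{i\in A}s_iP_c$ is the part of $G(A)$ contributed by the lengths of early steps, so it is at most $G(A)$. Also, $\sum_{i\in A}V_{e(c)}\le G(A)+n\lambda$. By \eqref{eq:tie},
\[
G(E\cap S)\le(1+6\delta)G(A)+3\delta n\lambda .
\]
We have $G(A)\le G(A_0)$, $n\lambda=\delta x_d\le\delta X(S)$, and $Y\le X(S)+n\lambda\le\frac32X(S)$. Propositions~\ref{prop:cost} and~\ref{prop:round}, with $\delta\le1/2$, now give
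\begin{align*}
F(\pi_S)&\le(1+6\delta)^2F(\sigma^*)+2\delta(1+6\delta)Y+3\delta n\lambda+\delta^2Y\\
&\le(1+30\delta)F(\sigma^*)+15\delta X(S).
\end{align*}
By Proposition~\ref{prop:basic}(a), $R(\pi_S)\le(1+30\delta)R^*(S)=(1+\epsilon)R^*(S)$.

\paragraph{The count.}
For a given tape, $\pi$ is determined by $d$, the itinerary, and the labels $\hat P_c$, $\hat V_{e(c)}$, and $\hat V_{f(c)}$. Let $\Gamma\equiv\Lambda\delta^{-1}\log(1/\delta)$. There are $\binom{p+p'}{p}$ nondecreasing lists of length at most $p$ with entries from an ordered set of $p'$ values. If one of $p,p'$ is $\bigo(\Lambda/\delta)$ and the other is $\bigo(\Lambda/\delta^2)$, this number is $e^{\bigo(\Gamma)}$, by the inequality $\binom{m}{k}\le(em/k)^k$. We apply this three times.
\begin{itemize}
\item The cells $v$ of an admissible itinerary form a nondecreasing list of at most $N$ entries from $\{1,\dots,B\}$. Given $v$, there are $\bigo(\delta^{-2}\log(1/\delta))$ choices for $u$. So there are $e^{\bigo(\Gamma)}$ admissible itineraries.
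\item The list $\hat P_1,\dots,\hat P_B$ is nonincreasing. Since $P_c\le n$, its entries come from a fixed set of $\bigo(\Lambda/\delta)$ values.
\item The labels $\hat V_z$ of the $2B$ steps $e(c)$ and $f(c)$ are nondecreasing in the order of the itinerary. Since $\lambda\le V_z\le\lambda+(N+1)x_d$, they also come from a fixed set of $\bigo(\Lambda/\delta)$ values.
\end{itemize}
There are $n$ choices for $d$. Hence at most $ne^{\bigo(\Gamma)}=n^{\bigo(\epsilon^{-1}\log(1/\epsilon))}$ sequences arise over all batches, and they form a $(1+\epsilon)$-portfolio.
\end{proof}

For fixed $\epsilon$, a portfolio within this bound can be listed in polynomial time without looking at any batch. It suffices to enumerate $d$, the admissible itineraries, and the monotone lists of labels, and to apply \eqref{eq:rule} to each combination.

\section{Lower Bounds on the Portfolio Size}
\label{sec:lower}

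In \S\ref{sec:three} we show that every ratio below 3 needs polynomially many sequences. In \S\ref{sec:one} we match the exponent of Theorem~\ref{thm:upper}. Both proofs use a tape with $\Theta(\log n)$ levels. Deeper levels are longer but receive fewer requests, so all levels carry similar shares of the objective. A batch is drawn independently on each level, and any fixed sequence is very unlikely to do well on most of them.

\subsection{Ratios Below Three}
\label{sec:three}

\begin{theorem}[\textsc{Threshold at Three}]
\label{thm:three}
For every $1\le\alpha<3$, the following statements hold.
\begin{itemize}
\item[(a)] There is a $\gamma>0$ such that $K(n,\alpha)\ge n^{\gamma}$ for all sufficiently large $n$.
\item[(b)] There are a tape and a distribution over batches, with correlated requests, such that every sequence $\pi$ has $\expect[R(\pi_S)]>\alpha\,\expect[R^*(S)]$.
\end{itemize}
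\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $q\equiv\lceil54/(3-\alpha)\rceil\ge27$, let $\rho\equiv2q$, and let $J\ge1$ be an integer.

\paragraph{The instance.}
The tape has levels $k=1,\dots,J$, and each level has zones $j=1,\dots,q$, both in order of depth. Zone $j$ of level $k$ has length $\rho^k$ and consists of $\rho^{2j+J-k}$ files of equal size. The tape has at most $\rho^{J+2q+1}$ files. The levels before level $k$ have total length at most $q\rho^k/(\rho-1)\le\rho^k$.

Independently on each level $k$, we draw a \emph{focus} zone $j_k$ with $\Pr[j_k=j]=\kappa\rho^{-2j}$, where $\kappa\ge1$ is the normalizing constant. We request all files of zones $1,\dots,j_k$. From each deeper zone of the level we request one uniformly random file, called a \emph{probe}.

\paragraph{The optimum.}
Serve the levels in order of depth. On level $k$, with focus $j$, read zones $j,j-1,\dots,1$ in one forward movement, and then read the probes in increasing order. The forward distance spent on a level is at most its length. In units of $\rho^k$, a file of the focus zone has depth at most $j+1$ and forward distance at most 2, so its response time is at most $j+5$. Any other request of the level has response time at most $3(q+1)\le4q$. If the focus zone has $m\ge\rho^2$ files, there are at most $2m/\rho^2+q\le m/(2q)$ other requests on the level. The level thus costs at most $m\rho^k(j+7)$, and
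\begin{equation}
\label{eq:opt3}
R^*(S)\le\rho^J\sum_{k=1}^J\rho^{2j_k}(j_k+7).
\end{equation}

\paragraph{A fixed sequence.}
Fix a sequence $\pi$ and a level $k$ with focus $j$. For a file $v$ of the focus zone, let
\[
\phi_v\equiv\sum_{i<j}(\text{fraction of zone $i$ that precedes $v$})+(\text{number of probes of level $k$ that precede $v$}).
\]
We claim that $F_v(\pi_S)\ge\rho^k(\phi_v-1)$. The files counted in the first sum have been read before $v$. If $r\ge1$ probes precede $v$, one of them lies in zone $j+r$ or deeper. The head must then cross zones $j+r-1,\dots,j+1$ forward before reading $v$. These two contributions lie in disjoint parts of the tape, which proves the claim.

Let $\bar\phi_k$ be the average of $\phi_v$ over the focus zone. Since $x_v\ge(j-1)\rho^k$, the focus zones alone give
\[
R(\pi_S)\ge\rho^J\sum_{k=1}^J\rho^{2j_k}(j_k-3+2\bar\phi_k).
\]
Together with \eqref{eq:opt3}, this yields
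\begin{equation}
\label{eq:xi}
R(\pi_S)-\alpha R^*(S)\ge\rho^J\sum_{k=1}^J\xi_k,\qquad\text{where }\ \xi_k\equiv\rho^{2j_k}\bigl(j_k-3+2\bar\phi_k-\alpha(j_k+7)\bigr).
\end{equation}
The variables $\xi_k$ are independent, and $|\xi_k|\le M\equiv4q\rho^{2q}$.

For distinct zones $i,j$ of level $k$, let $p_{ij}$ be the probability that a uniform file of zone $i$ precedes an independent uniform file of zone $j$ in $\pi$. Then $\expect[\bar\phi_k\mid j_k=j]=\sum_{i\ne j}p_{ij}$. As $p_{ij}+p_{ji}=1$, these conditional expectations add up to $q(q-1)/2$, whatever $\pi$ is. Therefore
\[
\expect[\xi_k]=\kappa\left(\sum_{j=1}^q(j-3)+q(q-1)-\alpha\sum_{j=1}^q(j+7)\right)=\frac{\kappa q}{2}\bigl((3-\alpha)q-7-15\alpha\bigr)\ge1 .
\]
Taking expectations in \eqref{eq:xi} proves (b).

\paragraph{Many sequences.}
The inequality of \citet{Hoe63} states that a sum of $J$ independent variables in $[-M,M]$ falls below its mean by $t$ or more with probability at most $\exp(-t^2/(2JM^2))$. With $t=J$, it follows from \eqref{eq:xi} that
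\[
\Pr[R(\pi_S)\le\alpha R^*(S)]\le\exp(-J/(2M^2)).
\]
These events cover all batches when $\pi$ ranges over an $\alpha$-portfolio. Such a portfolio thus has at least $\exp(J/(2M^2))$ members. For large $n$, take $J=\lfloor\log_\rho n\rfloor-2q-1\ge\frac12\log_\rho n$. This proves (a) with $\gamma=1/(4M^2\ln\rho)$.
\end{proof}

\subsection{Ratios Close to One}
\label{sec:one}

The sequences of \S\ref{sec:upper} have about $1/\epsilon$ sweeps for each doubling of the depth, and they spend about $\log(1/\epsilon)$ bits on the starting point of each sweep. We show that both factors are needed. The construction hides a large group of tiny requested files at one of many positions. A sweep that starts short of the group delays the group. A sweep that starts beyond it crosses unrequested data and delays every deeper request.

\begin{theorem}[\textsc{Matching Lower Bound}]
\label{thm:eps}
There are absolute constants $\gamma_0>0$ and $n_0$ such that
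\[
K(n,1+\epsilon)\ge n^{\gamma_0\,\epsilon^{-1}\log(1/\epsilon)}\qquad\text{whenever } n\ge n_0\text{ and } n^{-1/5}\le\epsilon\le1/2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
For $\epsilon>10^{-5}$, the claim follows from Theorem~\ref{thm:three}(a) with $\alpha=3/2$. Otherwise, let
\[
q\equiv\left\lfloor\frac1{2000\epsilon}\right\rfloor\ge50,\qquad J\equiv\left\lfloor\log_2\frac{n}{256q^4}\right\rfloor,\qquad W\equiv128q^2\,2^{J-1}.
\]
Since $\epsilon\ge n^{-1/5}$, we have $256q^4\le n^{4/5}/4$. Hence $J-1>\frac15\log_2n$, and in particular $J\ge2$. We allow files of size zero for now and remove them at the end.

\paragraph{The instance.}
The tape has levels $k=0,\dots,J-1$ with $q$ \emph{segments} each. Levels and segments are numbered by depth. For a segment $g$ of level $k$, let
\[
w_g\equiv W2^{-k},\qquad \bar s_g\equiv4^k,\qquad \ell_g\equiv w_g\bar s_g=W2^k .
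\]
Note that $w_g\ell_g=W^2$ and $w_g\ge128q^2$. In order of depth, segment $g$ consists of
\[
H_g,\quad Q_{g,1},\ Z_{g,1},\quad Q_{g,2},\ Z_{g,2},\quad\dots,\quad Q_{g,q},\ Z_{g,q},\quad\text{and a gap}.
\]
The \emph{front} $H_g$ has $w_g$ files of size $\bar s_g$. Each \emph{cluster} $Q_{g,t}$ has $w_g$ files of size zero. Each \emph{spacer} $Z_{g,t}$ has $w_g/q$ files of size $\bar s_g$. The \emph{gap} is a single file of size $3\ell_g$. The segment has length $5\ell_g$ and at most $2qw_g$ files. The tape thus has at most $4q^2W=256q^42^J\le n$ files.

Independently for each segment, we draw $t_g$ uniformly from $\{1,\dots,q\}$. We request the front, the spacers $Z_{g,t}$ with $t<t_g$, and the cluster $Q_{g,t_g}$. From each cluster $Q_{g,t}$ with $t>t_g$, we also request $q$ \emph{probes}, drawn uniformly and independently with replacement. Segment $g$ has at most $4w_g$ requests, of which at most $2w_g$ have size zero. Its depth is at most $10q\ell_g$. By Proposition~\ref{prop:basic}(d),
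\begin{equation}
\label{eq:optsize}
R^*(S)\le3X(S)\le120q\cdot qJW^2 .
\end{equation}

\paragraph{The optimum.}
We give each pair of requests a \emph{baseline}. It is the smaller of the two sizes if both files lie in one segment, and the size of the shallower file otherwise. Let $\Phi$ be the sum of all baselines.

Serve the segments in order of depth. In segment $g$, read $Q_{g,t_g}$, then the requested spacers and the front in one forward movement, and then the probes in increasing order. There is no idle forward movement. In Proposition~\ref{prop:basic}(c), a pair exceeds its baseline only if it consists of a probe and a file of positive size from the same segment. The excess in segment $g$ is at most $q^2\cdot2\ell_g\le W^2/64$. Thus
\begin{equation}
\label{eq:ref}
\min_\sigma F(\sigma)\le\Phi+qJW^2/64 .
\end{equation}

\paragraph{Separating the segments.}
Fix a sequence $\pi$. Call a request \emph{overtaken} if a request from a deeper segment precedes it. For each segment $g$, define three nonnegative losses:
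\begin{itemize}
\item $\Delta_g^1$ is $\bar s_g$ times the number of pairs of requests in $g$ in which a file of positive size precedes a file of size zero;
\item $\Delta_g^2$ is $\ell_g$ times the number of overtaken requests in $g$;
\item $\Delta_g^3$ is the sum, over all $j\in S$, of the forward distance traveled on the unrequested spacers of $g$ before $j$ is read.
\end{itemize}
We claim that
\begin{equation}
\label{eq:losses}
F(\pi_S)\ge\Phi+\sum_g\bigl(\Delta_g^1+\Delta_g^2+\Delta_g^3\bigr).
\end{equation}
We use Proposition~\ref{prop:basic}(c). The pairs inside segment $g$ exceed their baselines by $\Delta_g^1$ in total. Idle movement on unrequested spacers contributes $\sum_g\Delta_g^3$. What remains are the pairs from different segments and the rest of the idle movement, which includes all forward movement on gaps.

Positive sizes of requests are nondecreasing in depth. So a pair from different segments falls below its baseline only if the deeper file has size zero and is read first. We charge the shortfall to the shallower file $i$, which is overtaken. Now let $i$ be any overtaken request, let $g$ be its segment, and let $h>g$ be the deepest segment with a request that precedes $i$. The total charge to $i$ is at most
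\[
\bar s_g\sum_{g'=g+1}^{h}2w_{g'}\le2\sum_{g'=g}^{h-1}\ell_{g'},
\]
because $\bar s_g\le\bar s_{g'}$ and $w_{g'+1}\le w_{g'}$ for $g'\ge g$. On the other hand, the head crosses the gaps of segments $h-1,\dots,g$ forward before reading $i$. This contributes $3\sum_{g'=g}^{h-1}\ell_{g'}$ to $I_i(\pi_S)$. The difference is at least $\ell_g$, which proves \eqref{eq:losses}.

\paragraph{One segment.}
The \emph{pivot} of segment $g$ is the $(w_g/2)$-th file of $H_g$ in $\pi$. Let $t_g^*$ be the largest $t$ such that at least half of $Q_{g,t}$ precedes the pivot in $\pi$, and let $t_g^*=0$ if there is no such $t$. The pivot and $t_g^*$ do not depend on the batch. We say that $\pi$ \emph{hits} $g$ if $t_g=t_g^*$, or if $t_g<t_g^*$ and no probe from $Q_{g,t_g^*}$ precedes the pivot. These events are independent across segments, and each has probability at most $1/q+2^{-q}\le2/q$.

Suppose that $g$ is not hit and is not on the last level. One of three cases applies.
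\begin{itemize}
\item If $t_g>t_g^*$, then at least $w_g/2$ files of $Q_{g,t_g}$ follow the first $w_g/2$ files of the front. So $\Delta_g^1\ge\bar s_gw_g^2/4=W^2/4$.
\item If $t_g<t_g^*$ and the pivot is overtaken, then so are the last $w_g/2$ files of the front. So $\Delta_g^2\ge W^2/2$.
\item If $t_g<t_g^*$ and the pivot is not overtaken, then the head visits a probe from $Q_{g,t_g^*}$ and later returns to the pivot. On the way it crosses the unrequested spacer $Z_{g,t_g}$, of length $\ell_g/q$. This happens before any of the $qw_g/2$ front files of the next level is read. So $\Delta_g^3\ge W^2/2$.
\end{itemize}
In each case, the losses of $g$ add up to at least $W^2/4$.

\paragraph{Many sequences.}
There are $m\equiv q(J-1)\ge qJ/2$ segments outside the last level. The probability that $\pi$ hits at least half of them is at most $2^m(2/q)^{m/2}=(8/q)^{m/2}$. If it hits fewer, \eqref{eq:losses} gives $F(\pi_S)\ge\Phi+qJW^2/16$. In that case, Proposition~\ref{prop:basic}(a), \eqref{eq:optsize}, and \eqref{eq:ref} imply
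\[
\frac{R(\pi_S)}{R^*(S)}\ge1+\frac{2\,(1/16-1/64)}{120q}=1+\frac1{1280q}>1+\epsilon .
\]
There are finitely many pairs $(\pi,S)$, and the ratio is continuous in the sizes. So these strict inequalities persist when all zero sizes are replaced by a sufficiently small positive rational. By the union bound, every $(1+\epsilon)$-portfolio of the resulting tape has at least
\[
(q/8)^{q(J-1)/2}\ge n^{(q/10)\log_2(q/8)}
\]
members. Since $q\ge50$ and $q=\Theta(1/\epsilon)$, the theorem follows.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have measured how far precomputed reading orders can replace optimization on a linear tape. One sequence achieves the ratio 3. In the worst case, every smaller constant ratio above 1 takes $n^{\Theta(1)}$ sequences, and the exponent grows as $\epsilon^{-1}\log(1/\epsilon)$ for the ratio $1+\epsilon$ as long as $\epsilon\ge n^{-1/5}$. The results are structural: we have not optimized the constants, and the portfolios of Theorem~\ref{thm:upper} are too large to store explicitly for realistic tapes.

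Several questions remain. Our bounds do not determine the order of $\log K(n,1+\epsilon)$ for all $\epsilon<n^{-1/5}$, nor the behavior of the exponent as the ratio approaches 3. The hard distributions in \S\ref{sec:lower} are correlated, so the worst-case gap between one sequence and reoptimization under independent requests is also left open. Finally, our hard tapes have widely varying file sizes, whereas one sequence is optimal when all sizes are equal. It would be useful to know how the portfolio size depends on the ratio of the largest to the smallest file.

\appendix

\section{Proofs}

The propositions are proved in the order in which they appear.

\subsection{Portfolios for the Linear Tape Sequencing Problem}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) When the reading of $j$ begins, the head is at depth $x_j$ and has moved forward by $F_j(\sigma)$. It has therefore rewound by $x_j+F_j(\sigma)$.

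(b) The reads are the same in every such trajectory. Between two reads, the direct move uses the least forward distance.

(c) We have $F_j(\sigma)=I_j(\sigma)+\sum_{i\text{ precedes }j}s_i$. Sum over $j\in S$.

(d) The first inequality follows from (a). \fila{} has no idle forward movement and reads only shallower files before $j$. So $F_j\le x_j$ and $R_j\le3x_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
One sequence for each batch gives the upper bound. For the lower bound, take $\lfloor n/3\rfloor$ consecutive triples of files, where triple $k$ has sizes $2^k\cdot(2,2,1)$. Consider the $2^{\lfloor n/3\rfloor}$ batches that contain the first and third file of every triple. A triple is \emph{full} if its middle file is also requested. Let $\sigma$ serve the triples in order of depth, reading full triples in decreasing order and the others in increasing order. This order has no idle forward movement.

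We compare $\sigma$ with any other order through Proposition~\ref{prop:basic}(c). Under $\sigma$, each pair from different triples, and each pair inside a full triple, contributes the smaller of its two sizes. This is the least possible. If an order reads the first file of a full triple before the third, that pair contributes strictly more. If triple $k$ is not full, its pair contributes $2\cdot2^k$ under $\sigma$. In the opposite order it contributes $2^k$, but the first file then has idle distance at least $2\cdot2^k$, so the total is again strictly larger.

Hence every optimal order reads the third file before the first exactly in the full triples. No sequence is optimal for two of these batches.
\end{proof}

\subsection{Near-Optimal Portfolios of Polynomial Size}

\begin{proof}[Proof of Proposition~\ref{prop:runs}]
Let a run start with file $i$ and end with file $i'$, and let the next run start with file $h$. By maximality, $h>i'$. If $h<i$, the head crosses all of $h$ forward during the first of the two runs. Reading $h$ at that moment, along the same trajectory, strictly decreases the forward distance before $h$ and changes no other. By Proposition~\ref{prop:basic}(a,b), this contradicts optimality. So $h>i$, and the deep ends increase strictly.

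Let $b_t$ be the deep end of run $t$, and let $m_t\ge1$ be the number of unread requests when it starts. Group the runs by the pair $(\lfloor\log_2(b_t/\lambda)\rfloor,\lfloor\log_2m_t\rfloor)$. Both coordinates are monotone in $t$, and each takes $\bigo(\Lambda)$ values. So there are $\bigo(\Lambda)$ groups, each made of consecutive runs.

Consider a group of runs $p,\dots,r$ with $p<r$ and deep ends in $[\beta,2\beta)$. Let $L$ be the total length of runs $p,\dots,r-1$. Replace these runs by one forward movement from $b_{r-1}$ to $y_0$ that reads the same files. It has length less than $2\beta$, and the head only rewinds immediately before and after it. It reads $m_p-m_r<m_r$ files, and the forward distance of each grows by at most $2\beta$. The forward distance of each of the $m_r$ later files changes by at most $2\beta-L$. Optimality and Proposition~\ref{prop:basic}(b) give
\[
0\le2\beta m_r+(2\beta-L)m_r ,
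\]
that is, $L\le4\beta$. A long run in the group has length at least $\delta\beta/2$. The group thus contains at most $8/\delta+1$ long runs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $A=E\cap S$, and consider the trajectory that executes the steps in order. In $e(c)$, the head rewinds to each file of $A$ in cell $c$, in increasing order, and reads it. In a sweep $(u,v)$, it rewinds to the deep end of $v$ and moves forward to the shallow end of $u$. During $f(c)$, it reads the requests of cell $c$ that are not in $A$. All moves described as rewinds are indeed rewinds, because the head does not go beyond cell $c$ before step $e(c+1)$.

This trajectory reads $S$ in the order $\pi_S$, and its forward distance in each step equals the length of that step. Within the step $z_A(j)$, the forward distance before $j$ is zero if the cell of $j$ is a single file. Otherwise it is at most the width of the cell, which is at most $\delta^2y_j$. Proposition~\ref{prop:basic}(b) gives $F_j(\pi_S)\le U_{z_A(j)}(A)+\delta^2y_j$. Sum over $j\in S$.
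\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let $A_0$ be the set of files in the short runs of $\sigma^*$. For each long run, in order, we create a sweep $(u,v)$. Let $[a,b]$ be the span of the run. We take $v$ to be the cell of its first file. We take $u$ to be the cell of its last file if $a>\delta b$, and $u=1$ otherwise. Finally, we append the sweep $(1,B)$. By Proposition~\ref{prop:runs}, this is an itinerary with at most $N$ sweeps.

Let $[a',b']\supseteq[a,b]$ be the interval covered by the sweep of a long run. Since each cell is a single file or has relative width at most $\delta^2$, we have $b'\le(1+\delta^2)b$. If $u\ne1$, the deep end of $u$ exceeds $a>\delta b\ge\delta b'/2$. So the itinerary is admissible. Moreover,
\begin{equation}
\label{eq:stretch}
b'-a'\le(1+4\delta)(b-a).
\end{equation}
Indeed, if $a>\delta b$, then each endpoint moves by at most $\delta^2b$, and $2\delta^2b\le4\delta(b-a)$ because the run is long. If $a\le\delta b$, then $b'-a'\le(1+\delta^2)(b-a)/(1-\delta)$, which is at most $(1+4\delta)(b-a)$ for $\delta\le1/2$.

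Now fix $j\in S$, let $c$ be its cell, and let $[a,b]$ be the span of its run. If the run is short, let $z=e(c)$. If it is long, let $z$ be the pass over $c$ in the sweep of that run. In both cases $z_{A_0}(j)$ is no later than $z$, so it suffices to bound $U_z(A_0)$. We treat passes and early steps separately.

\paragraph{Passes before $z$.}
If the run of $j$ is short, every sweep before $z$ has $v<c$. Its run then has a deep end smaller than $y_j\le b$, so it is an earlier run by Proposition~\ref{prop:runs}. If the run of $j$ is long, the passes before $z$ belong to the sweeps of earlier runs or to its own sweep. The latter passes have total length at most $b'-y_j\le(b-y_j)+\delta^2b$. By \eqref{eq:stretch}, the passes before $z$ have in both cases total length at most
\[
(1+4\delta)(\text{total length of the earlier long runs})+(b-y_j)+\delta^2b .
\]

\paragraph{Early steps before $z$.}
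These steps contain only files $i\in A_0$ with $y_i\le(1+\delta^2)b$. The files from earlier runs have total size at most the total length of the earlier short runs. Any other such file belongs to a short run whose deep end is at least $b$, so $y_{i-1}\ge b/(1+\delta)\ge(1-\delta)b$. These files are disjoint, and so their total size is at most $(\delta+\delta^2)b$.

\medskip
Adding the two bounds and using \eqref{eq:runs}, we get $U_z(A_0)\le(1+4\delta)F_j(\sigma^*)+(\delta+2\delta^2)b$. Equation \eqref{eq:runs} also gives $b\le y_j+F_j(\sigma^*)$, and $\delta+2\delta^2\le2\delta$. Hence $U_z(A_0)\le(1+6\delta)F_j(\sigma^*)+2\delta y_j$. Summing over $j\in S$ completes the proof.
\end{proof}

\end{document}
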